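# Fast strong convergence of a projection and contraction method for pseudomonotone variational inequalities with an error bound and finitely many nonsmooth directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Qin proved that four inertial projection and contraction methods converge strongly to the minimum-norm solution, or to a viscosity solution, of a solvable variational inequality with a Lipschitz, pseudomonotone and sequentially weakly continuous operator. Their theorems give no rate. We add a subspace refinement to their iteration. The new method has the same limits under the same hypotheses and uses no constant of the problem. Suppose also that a local error bound holds, and that at the limit the solution set has second-order contact with an affine subspace of finite codimension in its closed affine hull. Then the error after $n$ projections is $O(e^{-\zeta\sqrt n})$ for some $\zeta>0$. If the solution set locally contains that subspace, convergence to the minimum-norm solution is linear. The solution set may have infinite dimension and infinite codimension. The rates count projections and operator evaluations, but not auxiliary finite-dimensional computations.

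**Keywords.** Error bound; Linear convergence; Minimum-norm solution; Projection and contraction method; Pseudomonotone operator.

## 1. Introduction

Throughout, $\mathscr H$ is a real Hilbert space, $\mathscr X\subset\mathscr H$ is nonempty, closed and convex, and $Q:\mathscr H\to\mathscr H$. We study the problem

$$\text{find } b\in\mathscr X \text{ with } \langle Qb,x-b\rangle\ge0\quad\text{for all }x\in\mathscr X, \tag{VIP}$$

and write $\Omega$ for its solution set. Constrained least squares, games and pseudoconvex programs lead to (VIP), often with many solutions. One then asks for a specified solution, such as the viscosity solution $b^*=P_\Omega f(b^*)$ of a contraction $f$. The choice $f\equiv0$ gives the minimum-norm solution.

The projection and contraction method [1, 2] needs one projection onto $\mathscr X$ per step. Tan and Qin [3] combined it with inertia, a non-monotone step size, and anchoring in the tradition of Halpern [4] and Moudafi [5]. Their Theorems 3.1–3.4 give strong convergence to $b^*$ when $\Omega\neq\emptyset$ and $Q$ is Lipschitz, pseudomonotone and sequentially weakly continuous. Anchoring is slow, however. Unless $f(b^*)=b^*$, the errors of all four algorithms are not even summable (Remark 3.2).

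Known rates do not remove this obstacle. Under an error bound, unanchored methods converge linearly, but to an unspecified solution [2, 6, 7]. For Halpern iterations, Barros, Guigues, Behling and Santos [8] obtain polynomial rates in norm under Hölder error bounds. Samadi and Yousefian [9] reach a selected solution linearly for monotone, weakly sharp problems in $\mathbb R^d$, provided that the regularization parameter is below a problem-dependent threshold. Their sharpness condition fails whenever $Q$ vanishes on $\Omega\ne\mathscr X$. Dykstra's algorithm converges linearly for a polyhedron [10], but it needs the defining half-spaces. The closest result in spirit is that of Davis and Jiang [11]. They locally minimize nonsmooth functions with quadratic growth and an active manifold using $O(\log^3(1/\varepsilon))$ function values and subgradients, independently of the dimension.

This leads to a question. *Using only $Q$ and $P_{\mathscr X}$, can one approach $b^*$ faster than every polynomial rate when $\Omega$ is unknown, infinite-dimensional and possibly curved?* We prove the following.

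1. The new method converges strongly to $b^*$ under the hypotheses of [3], without a line search or any constant of the problem.
2. Under the error bound (C4) and the contact condition (C5), its error after $n$ projections is $O(e^{-\zeta\sqrt n})$, for every contraction $f$. Condition (C5) covers closed affine subspaces cut by finitely many convex constraints with Lipschitz gradients and a Slater point. No active manifold or strict complementarity is required.
3. If, in addition, the contact is exact and $f$ is constant, the error is $O(e^{-\zeta n})$. This covers closed affine subspaces cut by finitely many half-spaces, or by any closed convex condition on finitely many continuous linear functionals.

Several ingredients are borrowed. We use the ellipsoid method with accuracy certificates [12, 13], the orthogonality of subgradients under subspace minimization [14], and the separation of smooth from nonsmooth directions [11, 15]. The main new step turns a certificate into a direction almost parallel to $\Omega$, while nearly preserving its separation and orthogonality properties (Lemma 3.3).

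Section 2 collects tools. Section 3 presents and analyzes the method. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $B(x,t)$ for a closed ball and $P_D$ for the metric projection onto a nonempty closed convex set $D$. It is nonexpansive, and $\langle x-P_Dx,w-P_Dx\rangle\le0$ for $w\in D$. Hence

$$\langle x-P_Dx,\,y-P_Dx\rangle\le\|x-P_Dx\|\operatorname{dist}(y,D),\qquad x,y\in\mathscr H. \tag{2.1}$$

The residual $r(x)=\|x-P_{\mathscr X}(x-Qx)\|$ vanishes exactly on $\Omega$. It satisfies the standard comparison

$$\|x-P_{\mathscr X}(x-\lambda Qx)\|\ge\min\{1,\lambda\}\,r(x),\qquad\lambda>0. \tag{2.2}$$

The operator $Q$ is *pseudomonotone* if $\langle Qx,y-x\rangle\ge0$ implies $\langle Qy,y-x\rangle\ge0$ for all $x,y\in\mathscr H$. For continuous $Q$, Minty's lemma says that a point $w\in\mathscr X$ lies in $\Omega$ if $\langle Qx,x-w\rangle\ge0$ for all $x\in\mathscr X$.

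**Lemma 2.1** ([16]). *Let $\lambda_n,\rho_n\ge0$, $\xi_n\ge1$ and $\lambda_{n+1}\le\xi_n\lambda_n+\rho_n$. If $\sum(\xi_n-1)$ and $\sum\rho_n$ are finite, then $\{\lambda_n\}$ converges.*

The next lemma is known in essence [17]. We include a short proof.

**Lemma 2.2.** *Let $Q$ be Lipschitz and pseudomonotone on $\mathscr H$, and sequentially weakly continuous on $\mathscr X$. If $x_n\rightharpoonup x$ and $r(x_n)\to0$, then $x\in\Omega$.*

*Proof.* The points $g_n=P_{\mathscr X}(x_n-Qx_n)$ converge weakly to $x\in\mathscr X$. The projection inequality and Lipschitz continuity give $\liminf\langle Qg_n,y-g_n\rangle\ge0$ for $y\in\mathscr X$. We may assume $Qx\neq0$. Put $y_t=y+tQx$ with $t>0$. Since $Qg_n\rightharpoonup Qx$, we have $\langle Qg_n,y_t-g_n\rangle>0$ for large $n$, and so $\langle Qy_t,y_t-g_n\rangle\ge0$. Let $n\to\infty$, then $t\to0$, and apply Minty's lemma. □

Let $B$ be a ball of radius at most $1$ in an affine subspace of finite dimension $D$. Suppose that a query at $a\in B$ returns a differentiable convex function $\psi_a$ with $\|\nabla\psi_a\|\le G$ on $B$. The *ellipsoid method* starts from $B$ and makes central cuts.

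- At a center outside $B$, it makes a cut that retains $B$.
- At a center $a\in B$, it queries $a$ and retains $\{y:\langle\nabla\psi_a(a),y-a\rangle\le0\}$. It stops if this gradient is orthogonal to the subspace.

Each cut multiplies the volume by at most $e^{-1/(2D+2)}$; see [12].

**Lemma 2.3** (cf. [13]). *Let $\theta\in(0,1)$. If the method stops, or makes more than $2D(D+1)\ln(1/\theta)$ cuts, then its queries satisfy*

$$\min_a\psi_a(a)\le\min_{y\in B}\max_a\psi_a(y)+2G\theta .$$

*Proof.* Let $\hat x$ attain the minimum on the right. If the method stops at $a$, then $\psi_a(a)\le\psi_a(\hat x)$. Otherwise the last ellipsoid has volume below $\theta^D\operatorname{vol}B$, so it misses a point $y\in(1-\theta)\hat x+\theta B\subset B$. This point was discarded at some query $a$. Thus $\psi_a(a)\le\psi_a(y)\le\psi_a(\hat x)+2G\theta$. □

## 3. Main Results

### 3.1. The inertial viscosity iteration

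We begin with Algorithm 3.4 of [3], with particular weights and without its stopping test. Its parameter $\beta$ is absorbed into $\lambda_n$, $\mu$ and $\rho_n$. The projection and contraction step (*PC step*) will also be called at other points. The index $n$ counts all such calls.

**Algorithm 3.1**

*PC step.* At the $n$-th call, with input $a$, compute

$$g=P_{\mathscr X}(a-\lambda_nQa),\qquad \upsilon=a-g-\lambda_n(Qa-Qg),\qquad \omega=\frac{\langle a-g,\upsilon\rangle}{\|\upsilon\|^2},$$

with $\omega=0$ if $\upsilon=0$. Return $d=a-\eta\omega\upsilon$ and set

$$\lambda_{n+1}=\min\Big\{\frac{\mu\alpha_n\|a-g\|}{\|Qa-Qg\|},\ \xi_n\lambda_n+\rho_n\Big\}.$$

*Iteration.* Choose $b_0,b_1\in\mathscr H$ and put $\chi_i=(i+1)^{-3/4}$. For $i\ge1$, let

$$a_i=b_i+\min\Big\{\phi,\frac{\chi_i^2}{\|b_i-b_{i-1}\|}\Big\}(b_i-b_{i-1}),\qquad b_{i+1}=\chi_if(d_i)+(1-\chi_i)d_i,$$

where $d_i$ is returned by a PC step at $a_i$. In both minima, a fraction with zero denominator means $+\infty$.

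The basic conditions are as follows.

**(C1)** $\Omega\ne\emptyset$, $Q$ is $L$-Lipschitz, and $\langle Qx,x-w\rangle\ge0$ for all $x\in\mathscr X$ and $w\in\Omega$.

**(C2)** If $x_n\rightharpoonup x$ and $r(x_n)\to0$, then $x\in\Omega$.

**(C3)** The map $f:\mathscr H\to\mathscr H$ is $\kappa$-Lipschitz with $0\le\kappa<1$. The parameters satisfy $\phi\geq 0$, $\lambda_1>0$, $\mu\in(0,1)$, $\eta\in(0,2)$, $1\le\alpha_n\to1$, $\xi_n\ge1$, $\rho_n\ge0$ and $\sum(\xi_n-1+\rho_n)<\infty$.

By (C1) and Minty's lemma, $\Omega$ is closed and convex. So $P_\Omega\circ f$ has a unique fixed point $b^*$. Put $u^*=f(b^*)$, and let $Z$ be the closed linear span of $\Omega-b^*$. For the rates we assume the following, for some $\sigma\in(0,1]$.

**(C4)** There is $\tau\ge1$ such that $\operatorname{dist}(x,\Omega)\le\tau r(x)$ on $B(b^*,\sigma)$.

**(C5)** There are $M\ge0$ and a closed subspace $U\subset Z$, of finite codimension $m$ in $Z$, such that

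$$\operatorname{dist}(b^*+y,\Omega)\le M\|y\|^2\qquad\text{for }y\in U,\ \|y\|\le\sigma .$$

**Remark 3.1.** The hypotheses of [3] imply (C1), and they imply (C2) by Lemma 2.2. Condition (C5) concerns only the point $b^*$, and both $U$ and $Z^\perp$ may be infinite-dimensional. By (2.1), it gives $\langle u^*-b^*,ty\rangle\le M\|u^*-b^*\|t^2\|y\|^2$ for $y\in U$ and small $|t|$. Therefore

$$u^*-b^*\perp U. \tag{3.1}$$

The first lemma restates the estimates of [3, Lemmas 3.1 and 3.4] for arbitrary inputs.

**Lemma 3.1.** *Assume (C1) and (C3). There is $c\in(0,1)$, depending only on $\eta,\mu,L,\lambda_1$, with the following property. In any infinite sequence of PC steps, all steps from some index $n_0$ on satisfy*

$$\|d-w\|^2\le\|a-w\|^2-c\|d-a\|^2\quad(w\in\Omega),\qquad \|d-a\|\ge c\,r(a). \tag{3.2}$$

*Proof.* By induction, $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, and $\{\lambda_n\}$ converges by Lemma 2.1. With $\mu'=(1+\mu)/2$, it follows that $\lambda_n\|Qa-Qg\|\le\mu'\|a-g\|$ for large $n$. Thus

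$$\langle a-g,\upsilon\rangle\ge(1-\mu')\|a-g\|^2,\qquad\|\upsilon\|\le2\|a-g\|.$$

Hence $\|d-a\|\ge\frac12\eta(1-\mu')\|a-g\|$, and (2.2) gives the second inequality. Also

$$\langle\upsilon,g-w\rangle=\langle a-\lambda_nQa-g,g-w\rangle+\lambda_n\langle Qg,g-w\rangle\ge0,$$

so $\langle\upsilon,a-w\rangle\ge\omega\|\upsilon\|^2$. Expanding the square gives $\|d-w\|^2\le\|a-w\|^2-\frac{2-\eta}\eta\|d-a\|^2$. □

**Lemma 3.2.** *Under (C1)–(C3), $b_i\to b^*$, even if finitely many other PC steps are made between consecutive iterations. If (C4) also holds, then $\|b_i-b^*\|=O(i^{-3/8})$.*

*Proof.* Take $i$ large. Since $\|a_i-b_i\|\le\chi_i^2$, (3.2) gives

$$\|b_{i+1}-b^*\|\le(1-(1-\kappa)\chi_i)\|b_i-b^*\|+\chi_i(\|u^*-b^*\|+1).$$

So all sequences are bounded, and $\|b_{i+1}-d_i\|=O(\chi_i)$. Put $E_i=\|b_i-b^*\|^2$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ yields

$$E_{i+1}\le(1-(1-\kappa)\chi_i)\|d_i-b^*\|^2+2\chi_i\langle u^*-b^*,d_i-b^*\rangle+O(\chi_i^2).$$

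Apply (3.2), the bound $1-(1-\kappa)\chi_i\ge\frac12$, and

$$2\chi_i\|u^*-b^*\|\|d_i-a_i\|\le\tfrac c4\|d_i-a_i\|^2+O(\chi_i^2).$$

We obtain

$$E_{i+1}\le(1-(1-\kappa)\chi_i)E_i+\Big[2\chi_i\langle u^*-b^*,a_i-b^*\rangle-\tfrac{c^3}4r(a_i)^2\Big]+O(\chi_i^2). \tag{3.3}$$

Fix $\delta>0$. By weak compactness, (C2) and (2.1), there is $\delta'>0$ such that $r(a_i)\le\delta'$ implies $\langle u^*-b^*,a_i-b^*\rangle\le\delta$. If $r(a_i)>\delta'$ and $i$ is large, the bracket in (3.3) is negative. So the bracket is eventually at most $2\delta\chi_i$. Since $\sum\chi_i=\infty$, we get $\limsup E_i\le2\delta/(1-\kappa)$. Hence $E_i\to0$.

Under (C4), (2.1) gives $\langle u^*-b^*,a_i-b^*\rangle\le\tau\|u^*-b^*\|r(a_i)$ for large $i$. The bracket is then at most a constant times $\chi_i^2$. Since $\chi_i-\chi_{i+1}=o(\chi_i^2)$, induction gives $E_i=O(\chi_i)$. □

**Remark 3.2.** No admissible choice of weights makes the algorithms of [3] fast. Read $f\equiv0$ for the two Mann-type algorithms. Then each of the four has the form

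$$b_{i+1}=\tilde d_i+\chi_i\big(u^*-b^*+o(1)\big),$$

where $\tilde d_i\in[a_i,d_i]$ and $\|\tilde d_i-b^*\|\le\|b_i-b^*\|+o(\chi_i)$. Thus

$$\|b_{i+1}-b^*\|+\|b_i-b^*\|\ge\chi_i\big(\|u^*-b^*\|-o(1)\big).$$

Since [3] requires $\sum\chi_i=\infty$, we have $\sum\|b_i-b^*\|=\infty$ whenever $u^*\ne b^*$.

### 3.2. The subspace refinement

The next procedure approximately projects $f(z)$ onto $\Omega$. It works in small affine subspaces spanned by accurate approximate solutions.

**Algorithm 3.2**

**Input:** $z\in\mathscr H$, an integer $N\ge1$, and $\varepsilon\in(0,2^{-N}]$.

**Initialization:** Put $u=f(z)$, $\psi=\frac12\|\cdot-u\|^2$, $\theta=\varepsilon^{10}$ and $K=\lceil N(N+1)\log_2(1/\theta)\rceil$. Let $\Pi(x)$ denote the result of $K$ consecutive PC steps starting at $x$. A *query* at $a$ makes one PC step, with result $d$, and returns

$$\psi_a(y)=\psi(y)+N\Big\langle\frac{a-d}{\|a-d\|},\,y-\frac{a+d}2\Big\rangle\qquad(\psi_a=\psi\text{ if }d=a).$$

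Set $z_0=\Pi(z)$. For $j=0,\dots,N-1$, perform Steps 1–3.

**Step 1.** Let $S_j=\operatorname{span}\{h_0,\dots,h_{j-1}\}$, with $S_0=\{0\}$. Run the ellipsoid method on $B_j=(z_0+S_j)\cap B(z_0,\varepsilon^{1/3})$ for $2K$ cuts, or until it stops. Let $\Psi_j$ be the maximum of the functions returned.

**Step 2.** Let $x_j$ minimize $\Psi_j$ on $z_0+S_j$. Choose $v_j\perp S_j$ with $-v_j\in\partial\Psi_j(x_j)$.

**Step 3.** With $s_j=\theta^{j+1}$, put

$$z_j'=\Pi(z_j+s_jv_j),\qquad h_j=\frac{z_j'-z_j}{s_j},\qquad z_{j+1}=\frac{z_j+z_j'}2 .$$

**Output:** the query point $z^+$ with the smallest value $\psi_a(a)$ among all queries.

Step 2 is a finite-dimensional quadratic program, and its multipliers supply $v_j$. The procedure is always well defined. The number of PC steps it makes is at most

$$4NK\le84N^3\log_2(1/\varepsilon). \tag{3.4}$$

For the rest of this subsection we assume (C1)–(C5), that all PC steps made satisfy (3.2), and that

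$$N\ge N_0,\qquad \|z-b^*\|\le\varepsilon\le2^{-N}. \tag{3.5}$$

The integer $N_0$ and the constants $C$ depend only on $c,\tau,\sigma,m,M,\kappa$ and $\|u^*-b^*\|$. We enlarge $N_0$ finitely many times. Because $\varepsilon\le2^{-N}$, this secures any fixed inequality of the form $CN^2\varepsilon^{t}\le1$ with $t>0$.

Put $p=P_\Omega u$ and $\Delta=\psi_{z^+}(z^+)-\psi(p)$. Note that

$$\|p-b^*\|\le\|u-u^*\|\le\kappa\varepsilon,\qquad\|z_0-b^*\|\le\varepsilon,\qquad\|p-u\|\le C .$$

**Lemma 3.3.** *Under these assumptions, the following hold.*

(a) $\|z^+-p\|^2\le2\Delta$.

(b) *For $0\le j<N$ and $w\in\Omega$,*

$$\langle h_j,w-z_0\rangle\ge\Delta+\psi(p)-\psi(w)+\tfrac12\|w-x_j\|^2-\varepsilon^9. \tag{3.6}$$

(c) *If $\Delta\ge\varepsilon^3$, then every $h_j$ is nonzero. The vectors $e_j=h_j/\|h_j\|$ satisfy $\|P_{Z^\perp}e_j\|\le\varepsilon^6$ and, for all real $t_j$,*

$$\tfrac12\sum t_j^2\le\Big\|\sum t_je_j\Big\|^2\le2\sum t_j^2. \tag{3.7}$$

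*Proof.* *The queries.* For $w\in\Omega$, the inequality $\|d-w\|\le\|a-w\|$ gives $\psi_a(w)\le\psi(w)$. Each $B_j$ lies in $B(b^*,\sigma)$, and $\|\nabla\psi_a\|\le2N$ there. By (3.2), (C4) and (2.1), every query satisfies

$$\begin{aligned}\psi_a(a)&=\psi(a)+\tfrac N2\|a-d\|\\&\ge\psi(p)+\tfrac12\|a-p\|^2+\Big(\frac{Nc}{2\tau}-\|u-p\|\Big)\operatorname{dist}(a,\Omega)\\&\ge\psi(p)+\tfrac12\|a-p\|^2 .\end{aligned} \tag{3.8}$$

This proves (a).

*The subproblems.* Let $\hat x$ minimize $\Psi_j$ on $B_j$. Lemma 2.3 gives $\Psi_j(\hat x)\ge\psi(p)+\Delta-4N\theta$.

By (3.2) and (C4), PC steps that start in $B(b^*,\sigma)$ stay there. Each multiplies the distance to $\Omega$ by at most $(1-c^3/\tau^2)^{1/2}\le2^{-1/N}$. Hence, for $x\in B(b^*,\sigma)$,

$$\operatorname{dist}(\Pi(x),\Omega)\le\theta^{N+1},\qquad\|\Pi(x)-w\|\le\|x-w\|\quad(w\in\Omega). \tag{3.9}$$

The function $\Psi_j-\psi$ is $N$-Lipschitz and nonpositive on $\Omega$. Therefore $\Psi_j(z_0)\le\psi(z_0)+N\theta^{N+1}\le\psi(p)+C\varepsilon$. Since $\Psi_j$ is $1$-strongly convex, $\|\hat x-z_0\|^2\le C\varepsilon<\varepsilon^{2/3}$. So $\hat x$ lies in the relative interior of $B_j$. It follows that $x_j=\hat x$ and $\|v_j\|\le2N$.

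Both $x_j$ and $z_j$ lie in $z_0+S_j$, so $v_j\perp x_j-z_j$. Strong convexity and $\Psi_j\le\psi$ on $\Omega$ now give

$$\langle v_j,w-z_j\rangle\ge\Delta+\psi(p)-\psi(w)+\tfrac12\|w-x_j\|^2-4N\theta\qquad(w\in\Omega). \tag{3.10}$$

*The new directions.* We claim that $z_j$ and $z_j'$ are within $\theta^{N+1}$ of $\Omega$, that $\|z_j-z_0\|\le3N\theta$, and that $\|h_j\|\le3N$. We argue by induction on $j$. The claims for $z_j$ follow from the earlier ones, by convexity of the distance and the identity $z_j-z_0=\frac12\sum_{i<j}s_ih_i$. Then $z_j+s_jv_j\in B(b^*,\sigma)$, so (3.9) applies to this point. Taking $w=P_\Omega z_j$ gives $s_j\|h_j\|\le s_j\|v_j\|+2\theta^{N+1}$. This proves the claim.

Expanding $\|z_j+s_jh_j-w\|^2\le\|z_j+s_jv_j-w\|^2$ gives

$$\langle h_j-v_j,w-z_j\rangle\ge-\tfrac12s_j\|v_j\|^2\ge-2N^2s_j\qquad(w\in\Omega). \tag{3.11}$$

Add (3.10) and (3.11), and replace $z_j$ by $z_0$ at a cost of at most $9N^2\theta$. The total error is at most $15N^2\theta\le\varepsilon^9$. This proves (b).

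*Near orthogonality.* Let $i<j$. The point $z_j$ is a convex combination of $z_{i+1},z'_{i+1},\dots,z'_{j-1}$ in which $z_{i+1}$ has weight $2^{i+1-j}$. Replace $z_{i+1}$ in this combination by $z_i$ or by $z_i'$. This shows that both points $z_j\pm2^{i-j}s_ih_i$ are within $\theta^{N+1}$ of $\Omega$. Apply (3.11) to their projections onto $\Omega$, and use $v_j\perp h_i$. We get

$$2^{i-j}s_i|\langle h_j,h_i\rangle|\le2N^2s_j+5N\theta^{N+1}\le7N^2s_j .$$

Hence $|\langle h_j,h_i\rangle|\le7N^22^N\theta\le\varepsilon^8$. Since $\Omega\subset b^*+Z$, we also have $\|P_{Z^\perp}h_j\|\le2\theta^{N+1}/s_j\le2\theta$.

Now let $\Delta\ge\varepsilon^3$. Taking $w=p$ in (3.6) gives $2\varepsilon\|h_j\|\ge\Delta/2$, so $\|h_j\|\ge\varepsilon^3$. Thus $\|P_{Z^\perp}e_j\|\le\varepsilon^6$, and $|\langle e_i,e_j\rangle|\le\varepsilon^2\le1/(2N)$ for $i\ne j$. The eigenvalues of the Gram matrix therefore lie in $[\frac12,2]$. □

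Let $V=Z\cap U^\perp$. Then $\mathscr H=U\oplus V\oplus Z^\perp$ and $\dim V=m$. Nearly orthogonal vectors cannot all be close to $V$, and the next two lemmas exploit this.

**Lemma 3.4.** *Under the assumptions of this subsection, $\|z^+-b^*\|\le\frac{1+\kappa}2\,\varepsilon$.*

*Proof.* By Lemma 3.3(a), it suffices to show that $\Delta\le(1-\kappa)^2\varepsilon^2/8$. Suppose not. Then $\Delta\ge\varepsilon^3$, so Lemma 3.3(c) applies.

Fix $j$. Put $y=-\varepsilon P_Ue_j$ and $w'=P_\Omega(b^*+y)$. Then $\|w'-b^*\|\le\varepsilon$, and $\|w'-b^*-y\|\le M\varepsilon^2$ by (C5). Using (3.1), we find

$$\begin{aligned}\psi(w')-\psi(b^*)&=\langle b^*-u,w'-b^*\rangle+\tfrac12\|w'-b^*\|^2\le\big(M\|u^*-b^*\|+\tfrac32\big)\varepsilon^2,\\ \psi(b^*)-\psi(p)&\le\langle b^*-u^*,b^*-p\rangle+\langle u^*-u,b^*-p\rangle\le\varepsilon^2 .\end{aligned}$$

Set

$$t=\frac{(1-\kappa)^2}{16(M\|u^*-b^*\|+3)},\qquad w=(1-t)p+tw'\in\Omega .$$

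By convexity, $\psi(w)-\psi(p)\le(1-\kappa)^2\varepsilon^2/16\le\Delta/2$. So (3.6) gives $\langle e_j,w-z_0\rangle\ge0$. The point $\bar x=(1-t)p+tb^*$ does not depend on $j$, and the last inequality implies

$$\langle e_j,\bar x-z_0\rangle\ge t\varepsilon\big(\|P_Ue_j\|^2-M\varepsilon\big). \tag{3.12}$$

By duality, (3.7) implies $\sum_j\langle e_j,x\rangle^2\le2\|x\|^2$ for all $x$. Summing over an orthonormal basis of $V$ gives $\sum_j\|P_Ve_j\|^2\le2m$. Consequently,

$$\sum_j\big(\|P_Ue_j\|^2-M\varepsilon\big)\ge N-2m-N\varepsilon^{12}-NM\varepsilon\ge N-2m-1 .$$

Sum (3.12) over $j$, and use $\|\bar x-z_0\|\le2\varepsilon$ and $\|\sum e_j\|\le\sqrt{2N}$. We get $t(N-2m-1)\le2\sqrt{2N}$. This is false for all $N\geq N_0$ once $N_0$ is large. □

**Lemma 3.5.** *Suppose, in addition, that $M=0$ and $f$ is constant. Then $\|z^+-b^*\|\le\varepsilon^{1+\gamma}$, where $\gamma=1/(4m+4)$.*

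*Proof.* Now $u=u^*$ and $p=b^*$. Take $N_0\ge m+2$. If the claim fails, then $\Delta>\frac12\varepsilon^{2+2\gamma}\ge\varepsilon^3$, so Lemma 3.3(c) applies.

For $y\in U$ with $\|y\|\le\sigma$, we have $b^*+y\in\Omega$. By (3.1), $\psi(b^*+y)=\psi(b^*)+\frac12\|y\|^2$. Insert $w=b^*+y$ into (3.6). The terms quadratic in $y$ cancel, and optimizing over $y$ gives

$$\tfrac12\Delta+\tfrac12\|x_j-b^*\|^2+\sigma\|P_U(h_j+x_j-b^*)\|\le\langle h_j,b^*-z_0\rangle\le\varepsilon\|h_j\|. \tag{3.13}$$

The first term gives $\varepsilon/\|h_j\|\le4\varepsilon^{-2\gamma}$. The second then gives

$$\frac{\|x_j-b^*\|}{\|h_j\|}\le\Big(\frac{2\varepsilon}{\|h_j\|}\Big)^{1/2}\le3\varepsilon^{-\gamma}.$$

So $\|x_j-z_0\|\le7\varepsilon^{-2\gamma}\|h_j\|$. Since $x_j-z_0\in S_j$, (3.7) allows us to write

$$q_j:=\frac{h_j+x_j-z_0}{\|h_j\|}=e_j+\sum_{i<j}\beta_{ji}e_i,\qquad|\beta_{ji}|\le10\varepsilon^{-2\gamma}.$$

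Consider $0\le j\le m+1$, and let $Y=V+\operatorname{span}\{P_U(z_0-b^*)\}$. By the third term in (3.13), $P_Uq_j$ is within $\varepsilon/\sigma$ of $Y$. By Lemma 3.3(c), $\|P_{Z^\perp}q_j\|\le\varepsilon$. Thus $\operatorname{dist}(q_j,Y)\le2\varepsilon/\sigma$.

Since $\dim Y\le m+1$, there are $t_0,\dots,t_{m+1}$ with $\sum|t_j|=1$ and $\sum t_jP_Yq_j=0$. Then $\|\sum t_jq_j\|\le2\varepsilon/\sigma$, and (3.7) gives

$$\Big|t_i+\sum_{j>i}\beta_{ji}t_j\Big|\le3\varepsilon/\sigma\qquad(0\le i\le m+1).$$

The tails $T_i=\sum_{j\ge i}|t_j|$ therefore satisfy $T_i\le11\varepsilon^{-2\gamma}T_{i+1}+3\varepsilon/\sigma$, with $T_{m+2}=0$. Hence

$$1=T_0\le C\varepsilon^{1-2\gamma(m+1)}=C\varepsilon^{1/2}.$$

This is false once $N_0$ is large. □

### 3.3. The adaptive method

The number $N_0$ is unknown. We therefore try values of $N$ in decreasing order and limit the length of each move. Values that are too small can then do little harm.

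**Algorithm 3.3**

For $k=1,2,\dots$, perform the following round.

**Step 1.** Continue the iteration of Algorithm 3.1 until $b_{16^k}$ is available.

**Step 2.** Separately for $\nu=1$ and $\nu=2$, start from $z=b_{16^k}$ and $\ell=k$. For $N=k,k-1,\dots,1$, repeat the following *pass* while $\ell\le(4^k/N^3)^\nu$. Run Algorithm 3.2 with input $(z,N,2^{-\ell})$, and then update

$$z\leftarrow P_{B(z,2^{-\ell})}(z^+),\qquad\ell\leftarrow\ell+\ell^{\nu-1}/N .$$

Call the final point $y_k^{(\nu)}$.

**Step 3.** If $f\equiv u$ is constant, let $y_k$ be whichever of $y_k^{(1)},y_k^{(2)}$ has the smaller value of $\Phi_k(y)=\frac12\|y-u\|^2+k\,r(y)$. Otherwise let $y_k=y_k^{(1)}$.

Let $\hat b_n$ be the last output $y_k$ available after $n$ projections onto $\mathscr X$. At most $2n$ evaluations of $Q$ have been made by then.

**Theorem 3.1.** *Assume (C1)–(C3), and let $\{\hat b_n\}$ be generated by Algorithm 3.3.*

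(i) *The sequence converges strongly to $b^*=P_\Omega f(b^*)$. For $f\equiv0$, this is the minimum-norm solution.*

(ii) *If (C4) and (C5) hold, then $\|\hat b_n-b^*\|=O(e^{-\zeta\sqrt n})$ for some $\zeta>0$.*

(iii) *If (C4) holds, (C5) holds with $M=0$, and $f$ is constant, then $\|\hat b_n-b^*\|=O(e^{-\zeta n})$ for some $\zeta>0$.*

*In (ii) and (iii), $\zeta$ depends only on $\eta,\mu,\lambda_1,L,\kappa,\tau,\sigma,m,M$ and $\|f(b^*)-b^*\|$.*

*Proof.* We first count projections. Fix $k,\nu,N$ and put $\Lambda=4^k/N^3$. For $\nu=1$, there are at most $N\Lambda$ passes, each with $\ell\le\Lambda$. For $\nu=2$, the values of $\ell$ grow by the factor $1+1/N$ and are at most $\Lambda^2$. In both cases the values of $\ell$ sum to at most $2N\Lambda^2$. By (3.4), these passes cost at most $168\cdot16^k/N^2$ projections.

Summing over $\nu$, $N$ and the rounds, and including Steps 1 and 3, the first $k$ rounds cost at most $C_0\,16^k$ projections. Here $C_0$ is an absolute constant. So if $y_k$ is the last output available after $n$ projections, then

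$$n\le C_0\,16^{k+1}. \tag{3.14}$$

Each pass moves $z$ by at most $2^{-\ell}$ and increases $\ell$ by at least $1/k$. Once the counter equals $\ell$, all remaining passes for the same $k$ and $\nu$ together move $z$ by at most

$$\frac{2^{-\ell}}{1-2^{-1/k}}\le2k\,2^{-\ell}. \tag{3.15}$$

In particular, $\|y_k^{(\nu)}-b_{16^k}\|\le2k2^{-k}$. Together with Lemma 3.2, this proves (i).

Take $\nu=1$ in case (ii) and $\nu=2$ in case (iii). Enlarge $N_0$ so that $(1+\kappa)/2\le2^{-1/N_0}$ and $N_0\ge4m+4$. Let $k\ge N_0$ be large. Then every PC step of round $k$ satisfies (3.2). Lemma 3.2 gives $\|b_{16^k}-b^*\|=O(2^{-3k/2})$, so

$$\|z-b^*\|\le2^{-\ell} \tag{3.16}$$

at the start of Step 2.

Every pass with $N\ge N_0$ preserves (3.16). Indeed, (3.5) holds with $\varepsilon=2^{-\ell}$, because $\ell\ge k\ge N$. Lemma 3.4 for $\nu=1$, or Lemma 3.5 for $\nu=2$, gives $\|z^+-b^*\|\le2^{-\ell-\ell^{\nu-1}/N}$. The ball $B(z,2^{-\ell})$ contains $b^*$, so projecting onto it does not increase this distance.

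When the passes with $N=N_0$ end, $\ell>(4^k/N_0^3)^\nu$. By (3.15) and (3.16),

$$\|y_k^{(\nu)}-b^*\|\le(2k+1)\,2^{-(4^k/N_0^3)^\nu}. \tag{3.17}$$

It remains to examine Step 3 when $f\equiv u$. For large $k$, both candidates lie in $B(b^*,\sigma)$ and $k\ge\tau\|u-b^*\|$. On that ball,

$$\tfrac12\|y-b^*\|^2\le\Phi_k(y)-\Phi_k(b^*)\le C_1k\|y-b^*\|,$$

with $C_1$ independent of $k$. The left inequality follows as in (3.8). The right one holds because $r$ is Lipschitz. Hence $\|y_k-b^*\|^2\le2C_1k\|y_k^{(\nu)}-b^*\|$.

In every case, (3.17) gives $\|y_k-b^*\|=O\big(k\,2^{-\frac12(4^k/N_0^3)^\nu}\big)$. Combining this with (3.14) proves (ii) and (iii), with $\zeta$ an absolute multiple of $N_0^{-3\nu}$. □

## 4. Examples

### 4.1. Problems covered by the theorem

**Example 4.1.** Let $A\subset\mathscr H$ be a closed affine subspace of any dimension and codimension.

(a) Suppose $\Omega=\{x\in A:Gx\in D\}$, where $G:\mathscr H\to\mathbb R^m$ is bounded and linear, and $D$ is closed and convex. Then (C5) holds with $M=0$ and $U=(A-b^*)\cap\ker G$. This includes polyhedra and all finite-dimensional solution sets.

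(b) Suppose $\Omega=\{x\in A:G_l(x)\le0,\ 1\le l\le m\}$, where the $G_l$ are convex with Lipschitz gradients. Assume that some $x^\circ\in A$ has $\max_lG_l(x^\circ)=-s<0$. For $x\in A$, put $e(x)=\max\{0,G_1(x),\dots,G_m(x)\}$. By convexity, $x+\frac{e(x)}{e(x)+s}(x^\circ-x)\in\Omega$. Therefore

$$\operatorname{dist}(x,\Omega)\le\|x-x^\circ\|\,e(x)/s. \tag{4.1}$$

Let $U$ consist of the vectors in $A-b^*$ orthogonal to every $\nabla G_l(b^*)$. For small $y\in U$ we have $e(b^*+y)=O(\|y\|^2)$, so (4.1) gives the estimate in (C5). That estimate also shows that $y=\lim_{t\downarrow0}(P_\Omega(b^*+ty)-b^*)/t\in Z$. Since $Z\subset A-b^*$, the codimension of $U$ in $Z$ is at most $m$.

**Example 4.2.** Let $T$ be a nonzero bounded linear operator on $\mathscr H$ with closed range, and let $A=\{x:Tx=y_0\}$. Let $\mathscr X=\{x:G_l(x)\le0,\ 1\le l\le m\}$, with $G_l$ and $x^\circ\in A$ as in Example 4.1(b). Put

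$$Qx=\frac{T^*(Tx-y_0)}{1+\|x\|^2}.$$

This operator is Lipschitz. It is pseudomonotone because it is a positive multiple of a monotone operator. Testing (VIP) with $x^\circ$ shows that $\Omega=A\cap\mathscr X$. So (C1) and (C5) hold.

Let $x$ range over a bounded set, and put $w=P_\Omega x$, $\delta=\|x-w\|$ and $g=P_{\mathscr X}(x-Qx)$. The projection inequality gives $\langle Qx,g-w\rangle\le r(x)\delta$. Since $Qw=0$ and $T$ has closed range,

$$\operatorname{dist}(x,A)^2\le C\langle Qx,x-w\rangle\le C(1+L)\,r(x)\,\delta .$$

Applying (4.1) to $P_Ax$, and using $\operatorname{dist}(x,\mathscr X)\le r(x)$, gives $\delta\le C(\operatorname{dist}(x,A)+r(x))$. Together these yield $\delta\le Cr(x)$ on bounded sets. This implies both (C2) and (C4).

Theorem 3.1(ii) therefore applies, for instance when $\mathscr X$ is a ball whose interior meets $A$. If the $G_l$ are affine and $f\equiv0$, part (iii) gives linear convergence to the minimum-norm solution. When $T$ has infinite rank and infinite-dimensional kernel, $\Omega$ has infinite dimension and infinite codimension.

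### 4.2. A problem without the contact condition

The error bound alone does not give these rates. The following example uses the resisting oracle technique of [18].

**Example 4.3.** Let $\mathscr X=\mathscr H=\ell^2$ and $f\equiv0$. Take orthonormal vectors $e_0,e_1,\dots$, and for $i\ge1$ put

$$\pi_i=\frac1{i(i+1)},\qquad H_i=\{x:\langle x,e_0+e_i\rangle\ge1+\pi_i\},\qquad R_i=2P_{H_i}-I .$$

Apply $R_1,R_2,\dots$ in turn to a point $x$. Step $i$ adds a nonnegative multiple of $e_0+e_i$. It changes the $e_0$-coordinate $t$ to $\max\{t,1+\pi_i-\langle x,e_i\rangle\}$. These coordinates are bounded, so $Sx=\lim_iR_i\cdots R_1x$ exists. The map $S$ is a nonexpansive retraction onto $\bigcap H_i$.

Thus $Q=I-S$ is monotone and $2$-Lipschitz, $\Omega=\bigcap H_i$, and $\operatorname{dist}(x,\Omega)\le r(x)$. Conditions (C1), (C2) and (C4) hold. The point $\sum\pi_i(e_0+e_i)$ makes every constraint active and is a nonnegative combination of their normals, so it equals $b^*$.

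If $x\perp e_i$ for all $i\ge n$, then $Sx=R_n\cdots R_1x$, because the $\pi_i$ decrease. Consider a deterministic method that accesses $Q$ only through its values. Choose $e_n$ orthogonal to $e_0,\dots,e_{n-1}$, to its first $n$ queries, and to its first $n-1$ outputs. All answers are then consistent with the final operator $Q$. The output after $n$ evaluations is orthogonal to $e_{n+1}$, so its error is at least $1/((n+1)(n+2))$ for every $n$. Hence (C5) cannot be omitted from Theorem 3.1(ii), whichever such method is used.

## 5. Conclusions

Adding a subspace refinement preserves the strong convergence proved by Tan and Qin. Under a local error bound and second-order contact in all but finitely many directions, it gives a root-exponential rate. For exact contact and a constant anchor, the rate is linear.

These are asymptotic bounds on projections and operator evaluations, in exact arithmetic. The method stores a growing number of vectors, its constants have not been optimized, and it has not been tested numerically. We do not know whether $\sqrt n$ can be replaced by $n$ in Theorem 3.1(ii).
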